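# The area under the instability curve of Mapper

Claude

*Autonomous unpublished manuscript*

**Abstract.** The instability of Mapper is the expected distance between its outputs on two independent samples. When the bins are clustered at a scale $\epsilon$, the instability can be plotted against $\epsilon$, and in experiments the curve shows spikes where clusters merge. We ask how much area can lie under this curve.

For $\epsilon$-neighbourhood clustering we prove that the instability is at most the expected entropy, in bits, that the output loses when $\epsilon$ is doubled. The error in this bound is small whenever the output has far fewer vertices than there are data points. The same holds for halving $\epsilon$ and for doubling the sample size. Hence, with $\epsilon$ measured in octaves and up to the same error, the area under the curve is at most the entropy. The results hold for every separable metric space, distribution, cover and sample size, and the leading constants are optimal. We also bound the area for DBSCAN.

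## 1. Introduction

Mapper [20] summarises a dataset by covering it with overlapping bins, clustering each bin and recording which clusters meet. Its output depends both on the sample and on the user's parameters. Belchí, Brodzki, Burfitt and Niranjan [1] measured the dependence on the sample by a single number, the Mapper instability, and proposed choosing parameters at its local minima.

In their first experiment [1, §5] the cover is fixed and the clustering scale $\epsilon$ varies. The instability stays low apart from a few spikes, which accompany changes in the Mapper graph. The method relies on curves of this shape. One could imagine a distribution for which two large clusters merge at a scale that varies over many orders of magnitude between samples. Each sample would then show a long range of scales with an unchanging output, and that output would be unreliable throughout the range.

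We show that there is no such distribution. Write $I(n,\epsilon)$ for the instability on $n$ points, and $H(n,\epsilon)$ for the expected entropy of the cluster sizes, summed over the bins. Our main result, Theorem 5.1, gives

$$I(n,\epsilon)\le H(n,\epsilon)-H(n,2\epsilon)+K\sqrt{pv/n}.$$

Here $v$ is the expected number of vertices of the output, $p$ is the mean number of bins containing a point, and $K$ is an absolute constant. The entropy differences telescope, so one bit of entropy accounts for at most one unit of area under the curve.

### 1.1. Contributions and related work

The bounds in [1, §7] extend those of Ben-David and von Luxburg [2]. They concern clusterings that minimise a quality function with a unique minimiser, and are expressed through the mass near its decision boundary. They treat one parameter value at a time and do not limit the size of the unstable region.

Rinaldo, Singh, Nugent and Wasserman [19] come closest to our question. They study the instability of level sets of a kernel density estimate as a function of the bandwidth, and relate its peaks to the modes of the smoothed density. Their estimates assume a regular density on $\mathbb R^d$, and compare the level sets themselves without regard to their division into clusters.

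Carlsson and Mémoli [9] bound the change in single-linkage merge heights by the Gromov–Hausdorff distance between samples. This is informative at scales exceeding that distance. Our bounds also apply below it, where clusters are joined through sparsely sampled regions. Under assumptions on the density or its support, finite-sample guarantees are known for cluster trees [11], for Mapper and Reeb graphs [8, 10, 17], and for the separation of manifold components [14].

Narayanan [16] proves that monotone properties of random geometric graphs on tori and spheres have thresholds in the radius. Our Theorem 3.2 concerns only connection between given points, but holds in every separable metric space. We have not found it, or a bound on the area under an instability curve, in the literature.

Several of our tools are borrowed. We use disjoint occurrence [5] and Reimer's theorem [18], and handle samples of fixed size by the pairing device of van den Berg and Jonasson [4]. Doubling the sample is the argument of Bollobás and Thomason [6]. Telescoping logarithms of volumes across scales is familiar from metric embeddings [13], and §6 compares sets by their first elements in a random order, following Broder [7].

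In §2 we fix the definitions. In §3 we show that merge heights are concentrated on a logarithmic scale, and in §4 we relate this to matchings of clusters. The main theorem is proved in §5, DBSCAN is treated in §6, and sharpness in §7. One technical estimate is left to the Appendix.

## 2. Mapper instability and entropy

Let $(\mathcal X,D)$ be a separable metric space with a Borel probability measure $P$ and a cover by Borel sets $U_1,\dots,U_t$, called bins. Put $p=\sum_iP(U_i)$. For the usual interval covers, $p\le2$. Within a bin $U$, we write $B(x,\epsilon)$ for the closed ball in $U$.

An *$n$-sample* is a tuple of $n$ independent points with law $P$. Entries with different indices count as different points even if they coincide. We write $\log$ for $\log_2$, so that $d\log\epsilon$ measures length in octaves. The letter $K$ denotes absolute constants, and the constants in $O(\cdot)$ are absolute too.

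**Definition 2.1.** An *$\epsilon$-chain* is a finite sequence of points whose consecutive distances are at most $\epsilon$. The *clusters* of a sample $X$ in $U_i$ are the classes of $X\cap U_i$ joined by $\epsilon$-chains in $X\cap U_i$. For $z\in U_i$, let $f_i(z)$ be the cluster of the nearest point of $X\cap U_i$, with ties going to the smallest index. If $X\cap U_i$ is empty, $f_i$ is constant. The *Mapper function* of $X$ is $f(z)=\{f_i(z):z\in U_i\}$.

**Definition 2.2** ([1, §3]). Let $f,g$ be the Mapper functions of independent $n$-samples $X,X'$. Then

$$D_M(f,g)=\min_\pi\frac1{2n}\#\{z\in(X,X'):f(z)\ne\pi g(z)\},\qquad I(n,\epsilon)=\mathbb E\,D_M(f,g),$$

where $\pi$ permutes the labels separately in each bin, and unused labels are added as needed.

Let $M_U$ be the least number of mismatched points when the bin $U$ is considered alone. Combining the best permutations for the bins gives

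$$I(n,\epsilon)\le\frac1{2n}\sum_i\mathbb E\,M_{U_i}.\tag{2.1}$$

Any partial matching of clusters extends to a permutation of labels, and so gives an upper bound on $M_U$.

**Definition 2.3.** With $n_i=|X\cap U_i|$, the *entropy* of Mapper is

$$H(n,\epsilon)=\mathbb E\sum_{i=1}^t\ \sum_{C\text{ a cluster in }U_i}\frac{|C|}n\log\frac{n_i}{|C|}.$$

Let $v(n,\epsilon)$ be the expected total number of clusters, which are the vertices of the output, and put $\eta(n,\epsilon)=\sqrt{p\,v(n,\epsilon)/n}$.

Both $H$ and $\eta$ are nonnegative and nonincreasing in $\epsilon$. If no bin can have more than $s$ clusters, then $H\le p\log s$.

## 3. Merge heights

For $E,E'\subseteq\{0,1\}^m$, the set $E\,\square\,E'$ consists of the $\omega$ for which there are disjoint index sets $J_1,J_2$ with the following property. Every $\omega'$ agreeing with $\omega$ on $J_1$ lies in $E$, and every $\omega'$ agreeing with $\omega$ on $J_2$ lies in $E'$. Let $\bar\omega$ be $\omega$ with all coordinates flipped.

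**Theorem 3.1** (Reimer [18]; see [4, Proposition 1.3 and Theorem 1.1]). *For $\omega$ uniform on $\{0,1\}^m$ and any $E,E'$,*

$$\mathbb P(E\,\square\,E')\le\mathbb P(\omega\in E,\ \bar\omega\in E')\qquad\text{and}\qquad\mathbb P(E\,\square\,E')\le\mathbb P(E)\,\mathbb P(E').$$

To apply this to samples, draw $2m$ independent points $y_j^0,y_j^1$ with law $P$, and let an independent uniform $\omega$ *select* the points $Y(\omega)=(y_j^{\omega_j})_{j\le m}$. Then $Y(\omega)$ and $Y(\bar\omega)$ are independent $m$-samples.

Fix a bin $U$, a point $x\in U$ and a finite set $R\subseteq U$. For an $m$-sample $Y$, the *merge height* $T$ is the least $\epsilon$ for which some $\epsilon$-chain from $x$ to $R$ has all its interior points in $Y\cap U$. Chains without interior points are allowed, and $T=\infty$ if $R$ is empty. Put $F_m(\epsilon)=\mathbb P(T\le\epsilon)$.

**Theorem 3.2.** *For all $a,b,\epsilon>0$ and $m'\ge2m$:*

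1. $1-F_m(a+b)\le(1-F_m(a))(1-F_m(b))$;
2. $F_m(\epsilon)\le F_m(2\epsilon)^2$;
3. $1-F_{m'}(\epsilon)\le(1-F_m(\epsilon))^2$.

*Proof.* Condition on the $2m$ points, and let $E_\epsilon$ be the set of $\omega$ for which $Y(\omega)$ has $T>\epsilon$.

For (1), we split a wide gap into two narrow ones. Let $\omega\in E_{a+b}$. Let $S$ consist of $x$ and the selected points that can be reached from $x$ by $(a+b)$-chains of selected points of $U$, and put $d(z)=D(z,S)$. Every selected point of $U$ has $d=0$ or $d>a+b$, and every point of $R$ has $d>a+b$. Let

$$J_1=\{j:d(y_j^{1-\omega_j})\le a\},$$

and let $J_2$ be its complement.

If $\omega'$ agrees with $\omega$ on $J_1$, then it selects no point of $U$ with $0<d\le a$. Since $d$ is 1-Lipschitz, every $a$-chain from $x$ to $R$ has an interior point in that range, so $\omega'\in E_a$. If $\omega'$ agrees with $\omega$ on $J_2$, then it selects no point of $U$ with $a<d\le a+b$, and similarly $\omega'\in E_b$. Thus $E_{a+b}\subseteq E_a\,\square\,E_b$. Apply the first inequality of Theorem 3.1 and average over the $2m$ points.

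For (2), take an $\epsilon$-chain from $x$ to $R$ whose interior points have distinct indices. Keeping only the odd-numbered interior points leaves a $2\epsilon$-chain, and so does keeping only the even-numbered ones. Thus $E_\epsilon^c\subseteq E_{2\epsilon}^c\,\square\,E_{2\epsilon}^c$, and we conclude in the same way.

Part (3) holds because an $m'$-sample contains two independent $m$-samples. ∎

Writing $F=F_m(\epsilon)$, we obtain

$$F(1-F)\le\min\{F_m(2\epsilon)-F,\ \ F-F_m(\epsilon/2),\ \ F_{m'}(\epsilon)-F\}.\tag{3.1}$$

This already excludes the behaviour imagined in the introduction.

**Corollary 3.3.** *If $R$ is nonempty and $x\notin R$, the merge heights of two independent $m$-samples satisfy $\mathbb E\,|\log T-\log T'|\le2$.*

*Proof.* The expectation equals $2\int_0^\infty F_m(1-F_m)\,d\log\epsilon$. By (3.1) this is at most $2\int_0^\infty\mathbb P(T/2\le\epsilon<T)\,d\log\epsilon=2$. ∎

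## 4. Comparing clusters

**Definition 4.1.** For Borel sets $A,B$ put

$$\Lambda(A,B)=\log\frac{P(A\cup B)}{\sqrt{P(A)P(B)}}\ge0,\qquad\bar\Lambda=\min(\Lambda,1),$$

with $\Lambda=\infty$ if either set is null.

This quantity controls matchings with no loss in the constant.

**Lemma 4.2.** *Let $(A_j)$ and $(B_k)$ be finite families, each consisting of pairwise disjoint Borel sets. There is a random partial matching between them that matches $A_j$ to $B_k$ with probability $w_{jk}=1-\bar\Lambda(A_j,B_k)$.*

*Proof.* A nonnegative matrix whose row and column sums are at most 1 is a convex combination of matrices of partial matchings [15]. By symmetry it suffices to bound one row sum. Fix $A=A_j$, which we may assume is not null, and put $w_k=w_{jk}$ and $\alpha_k=P(A\cap B_k)/P(A)$. Then $\sum_k\alpha_k\le1$, and

$$P(A\cup B_k)=P(B_k)+(1-\alpha_k)P(A)\ge2\sqrt{(1-\alpha_k)P(A)P(B_k)}.$$

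Hence $w_k\le-\frac12\log(1-\alpha_k)$. By convexity this is at most $\alpha_k$ when $\alpha_k\le\frac12$, so we are done if all $\alpha_k\le\frac12$.

Suppose instead that $\alpha_1>\frac12$. The function $s\mapsto(s+(1-\alpha_1)P(A))/\sqrt s$ increases for $s\ge(1-\alpha_1)P(A)$, and $P(B_1)\ge\alpha_1P(A)$. Evaluating at $s=\alpha_1P(A)$ gives $\Lambda(A,B_1)\ge-\frac12\log\alpha_1$, so $w_1\le1+\frac12\log\alpha_1$. Since $\prod_{k\ne1}(1-\alpha_k)\ge1-\sum_{k\ne1}\alpha_k\ge\alpha_1$, the other entries sum to at most $-\frac12\log\alpha_1$. ∎

For $s,s'\ge0$ let $\delta(s,s')=|s-s'|/\max(s,s')$, with $\delta(0,0)=0$. For positive arguments this equals $1-e^{-|\ln(s/s')|}$. It follows that $\delta$ is a metric, bounded by $1$ and by $|\ln(s/s')|$.

**Lemma 4.3.** *If $A\subseteq A'$, then $|\bar\Lambda(A,B)-\bar\Lambda(A',B)|\le2\delta(P(A),P(A'))$.*

*Proof.* We may assume that the sets are not null and that $\delta\le\frac12$. Since $1\le P(A'\cup B)/P(A\cup B)\le P(A')/P(A)$, the values of $\Lambda$ differ by at most $\frac12\log(P(A')/P(A))=-\frac12\log(1-\delta)\le\delta$. ∎

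**Definition 4.4.** Let $x\in U$ and let $Y$ be an $(N-1)$-sample. Let $c_x(N,\epsilon)$ be the size of the cluster of $x$ in the bin $U$ for the tuple $(x,Y)$. Its *reach* $W_x(N,\epsilon)$ is the union of the balls $B(y,\epsilon)$ over the points $y$ of that cluster. Put

$$h_x(N,\epsilon)=-\mathbb E\log P(W_x(N,\epsilon)),\qquad\rho_x(N,\epsilon)=\frac{N\,P(W_x(N,\epsilon))}{c_x(N,\epsilon)}.$$

Given $(n,\epsilon)$, we treat three comparisons together. In each, $(n,\epsilon_0)$ denotes the first pair of parameters and $(n_1,\epsilon_1)$ the second:

$$\text{(a) }(n,\epsilon),\ (n,2\epsilon);\qquad\text{(b) }(n,\epsilon/2),\ (n,\epsilon);\qquad\text{(c) }(n,\epsilon),\ (2n,\epsilon).$$

**Proposition 4.5.** *Let $W,W'$ be independent copies of $W_x(n,\epsilon)$. In each of the three cases, if $P(B(x,\epsilon_0))>0$, then*

$$\mathbb E\,\Lambda(W,W')\le h_x(n,\epsilon_0)-h_x(n_1,\epsilon_1).$$

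*Proof.* Let $R$ be the part of an independent $r$-sample lying in $U$, and write $\mathbb E_r$ for expectation over $R$. The merge height exceeds $\epsilon$ exactly when $R$ misses the reach. With $F=F_{n-1}(\epsilon)$, this gives

$$\mathbb E_r(1-F)=\mathbb E(1-P(W))^r,\qquad\mathbb E_r(1-F)^2=\mathbb E(1-P(W\cup W'))^r.$$

Using $-\ln s=\sum_{r\ge1}(1-s)^r/r$, we get

$$\mathbb E\,\Lambda(W,W')=\mathbb E\log P(W\cup W')-\mathbb E\log P(W)=\frac1{\ln2}\sum_{r\ge1}\frac1r\,\mathbb E_r[F(1-F)].$$

By (3.1), with $m'=2n-1$ in case (c), we have $F(1-F)\le F_{n_1-1}(\epsilon_1)-F_{n-1}(\epsilon_0)$. Summing the same series for the right-hand side gives $h_x(n,\epsilon_0)-h_x(n_1,\epsilon_1)$. ∎

Finally, the mass of a reach is close to the proportion of the sample that it contains. We prove this in the Appendix.

**Proposition 4.6.** *Write $c=c_x(N,\epsilon)$ and $\rho=\rho_x(N,\epsilon)$. Then $\mathbb E(\rho-1)_+\le K\sqrt{\mathbb E[1/c]}$. If $P(B(x,\epsilon))\ge1/N$, then also $\mathbb E|\ln\rho|\le K\sqrt{\mathbb E[1/c]}$.*

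## 5. Instability as a function of scale and sample size

**Theorem 5.1.** *There is an absolute constant $K$ such that, for every space, measure and cover as in §2, and all $n\ge1$ and $\epsilon>0$:*

$$
\begin{aligned}
\text{(a)}\quad I(n,\epsilon)&\le H(n,\epsilon)-H(n,2\epsilon)+K\eta(n,\epsilon),\\
\text{(b)}\quad I(n,\epsilon)&\le H(n,\epsilon/2)-H(n,\epsilon)+K\eta(n,\epsilon/2),\\
\text{(c)}\quad I(n,\epsilon)&\le H(n,\epsilon)-H(2n,\epsilon)+K\eta(n,\epsilon).
\end{aligned}
$$

*Proof.* Fix a bin $U$ and put

$$u=\int_U\mathbb E\frac1{c_x(n,\epsilon_0)}\,dP(x),\qquad\zeta=\sqrt{P(U)\,u}\ge u.$$

The expected number of clusters in $U$ at $(n,\epsilon_0)$ is $nu$. By Cauchy–Schwarz, the sum of $\zeta$ over the bins is at most $\eta(n,\epsilon_0)$. Writing $H_U$ for the contribution of $U$ to $H$, it is enough by (2.1) to prove

$$\frac{\mathbb E\,M_U}{2n}\le H_U(n,\epsilon_0)-H_U(n_1,\epsilon_1)+O(\zeta).\tag{5.1}$$

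Let $U^\circ=\{x\in U:P(B(x,\epsilon_0))\ge1/n\}$. For $x\in U\setminus U^\circ$ we have $c_x(n,\epsilon_0)=1$ with probability at least $1/e$, so $P(U\setminus U^\circ)\le eu$. Clusters grow with the sample and with the scale. Hence, for $N\ge n$ and $\epsilon'\ge\epsilon_0$, Proposition 4.6 and Cauchy–Schwarz give

$$\int_U\mathbb E(\rho_x(N,\epsilon')-1)_+\,dP=O(\zeta),\qquad\int_{U^\circ}\mathbb E|\ln\rho_x(N,\epsilon')|\,dP=O(\zeta).\tag{5.2}$$

*Step 1: the reaches nearly partition the bin.* For a cluster $C$ of an $n$-sample in $U$ at scale $\epsilon$, let $W(C)$ be its reach. Let its *cell* $V(C)$ be the set of points of $W(C)$ that receive the label $C$. The cells are disjoint and have the same union as the reaches.

The expected mass of the rest of $U$ is $\int_U(1-P(B(x,\epsilon)))^n\,dP\le u$, while $\mathbb E\sum_C|C|/n=P(U)$. Thus

$$\mathbb E\sum_C\Big(P(V(C))-\frac{|C|}n\Big)\ge-u.$$

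In the other direction,

$$\mathbb E\sum_C\Big(P(W(C))-\frac{|C|}n\Big)_+=\int_U\mathbb E(\rho_x(n,\epsilon)-1)_+\,dP=O(\zeta).$$

Since $V(C)\subseteq W(C)$, these estimates imply

$$\mathbb E\sum_C\Big|P(V(C))-\frac{|C|}n\Big|=O(\zeta),\qquad\mathbb E\sum_CP(W(C)\setminus V(C))=O(\zeta).\tag{5.3}$$

Call a point *exceptional* for the sample if it lies in $U$ but not in exactly one of the $W(C)$. A point in two reaches lies in some $W(C)\setminus V(C)$. So an independent point is exceptional with probability $O(\zeta)$.

*Step 2: matching the clusters.* Apply Lemma 4.2 to the cells of $X$ and of $X'$. Let $x$ be an entry of $X$ with a uniformly random index. For $x\in U$, let $A$ and $B$ be the cells of the clusters that label $x$ under $X$ and $X'$, with $B=\emptyset$ if $X'$ misses $U$. By the symmetry between $X$ and $X'$,

$$\frac{\mathbb E\,M_U}{2n}\le\mathbb E\big[\mathbf 1_{x\in U}\,\bar\Lambda(A,B)\big].\tag{5.4}$$

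Denote the reach and size of the cluster of $x$ by

- $W,c$ for the sample $X$;
- $W',c'$ for the sample $(x,X'_1,\dots,X'_{n-1})$;
- $W^*,c^*$ for the sample $(x,X'_1,\dots,X'_n)$.

Given $x$, the sets $W,W'$ are independent copies of $W_x(n,\epsilon)$. Also $A\subseteq W$ and $W'\subseteq W^*$.

Write $s\approx s'$ if $\mathbb E[\mathbf 1_{x\in U}\,\delta(s,s')]=O(\zeta)$. This relation is transitive and is unaffected by events of probability $O(\zeta)$. By (5.2),

$$P(W)\approx\frac cn,\qquad P(W')\approx\frac{c'}n,\qquad P(W^*)\approx\frac{c^*}{n+1}.$$

By Step 1 we may assume that $x$ is not exceptional for $X'$, and that $X_n'$ is not exceptional for $(x,X'_1,\dots,X'_{n-1})$. Then $x\in B=V(C')\subseteq W^*$ for a cluster $C'$ of $X'$, and

$$c^*=|C'|+1,\qquad c^*\in\{c',c'+1\}.$$

If $1\le k\le n$ and $c^*\in\{k,k+1\}$, then $\delta(k/n,c^*/(n+1))\le1/c^*$. Since $\mathbb E[\mathbf 1_{x\in U}/c^*]\le u$, we get $|C'|/n\approx c^*/(n+1)\approx c'/n$.

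Given $X$, the point $x$ belongs to a cluster $C$ with probability $|C|/n$. Given $X'$, it lies in a cell $V(C')$ with probability $P(V(C'))$. As $\max(s,s')\,\delta(s,s')=|s-s'|$, the first estimate in (5.3) gives $P(A)\approx c/n$ and $P(B)\approx|C'|/n$.

Altogether $P(A)\approx P(W)$ and $P(B)\approx P(W^*)\approx P(W')$. Three applications of Lemma 4.3 now replace $\bar\Lambda(A,B)$ in (5.4) by $\bar\Lambda(W,W')$, at a cost of $O(\zeta)$. Restricting to $U^\circ$ and using Proposition 4.5, we obtain

$$\frac{\mathbb E\,M_U}{2n}\le\int_{U^\circ}\big(h_x(n,\epsilon_0)-h_x(n_1,\epsilon_1)\big)\,dP+O(\zeta).$$

*Step 3: passing to the entropy.* By (5.2) we may replace the last integrand by

$$\mathbb E\log\frac n{c_x(n,\epsilon_0)}-\mathbb E\log\frac{n_1}{c_x(n_1,\epsilon_1)}$$

at a cost of $O(\zeta)$. This is at least $-1$ for every $x\in U$, so extending the integral to $U$ costs at most $eu$. Let $\phi(s)=-s\log s$, and let $N_U$ be the number of points of an $N$-sample in $U$. By exchangeability,

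$$\int_U\mathbb E\log\frac N{c_x(N,\epsilon')}\,dP=H_U(N,\epsilon')+b_N,\qquad b_N=\mathbb E\,\phi(N_U/N).$$

Splitting a $2n$-sample in half and using the concavity of $\phi$ gives $b_{2n}\ge b_n$. So $b_n-b_{n_1}\le0$ in all three cases, and (5.1) follows. ∎

**Corollary 5.2.** *Let $K$ be as in Theorem 5.1. For all $n\ge1$ and $a>0$,*

$$\int_a^\infty\big(I(n,\epsilon)-K\eta(n,\epsilon)\big)_+\,d\log\epsilon\le H(n,a).\tag{5.5}$$

*If $v(N,\epsilon)\le v_0$ for all $N$, as holds for some $v_0$ when the bins are totally bounded, then*

$$\sum_{j\ge0}I(2^jn,\epsilon)\le H(n,\epsilon)+4K\sqrt{pv_0/n}.\tag{5.6}$$

*Proof.* By part (a), the integral over $[a,b]$ is at most

$$\int_a^{2a}H(n,\epsilon)\,d\log\epsilon-\int_b^{2b}H(n,\epsilon)\,d\log\epsilon\le H(n,a).$$

For (5.6), sum part (c) and use $\sum_{j\ge0}2^{-j/2}<4$. ∎

**Remark 5.3 (Reading an instability curve).**

- A spike that rises above the error terms requires a loss of expected entropy in the octave below it and also in the octave above it. This proves one direction of the correspondence observed in [1, §5]. The converse fails, since two heavy atoms merge at the same scale in every large sample.
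- For any $\gamma>0$, the scales $\epsilon\ge a$ at which $I\ge\gamma+K\eta$ occupy at most $H(n,a)/\gamma$ octaves.
- The choice of clustering procedure matters. For $2$-means on a rotationally symmetric distribution, the instability does not tend to zero [3], so (5.6) has no analogue.

## 6. Density-based clustering

The experiment in [1, §5] was run with DBSCAN [12], which has a further parameter $k\ge1$. A sample point in a bin is a *core point* at scale $\epsilon$ if at least $k$ sample points of the bin, itself included, lie within $\epsilon$ of it. Clusters are formed by $\epsilon$-chains of core points. A point of the bin within $\epsilon$ of a core point takes the label of its nearest core point. The other points are *noise*, and may be labelled by any measurable rule.

Let $I_k(n,\epsilon)$ be the resulting instability. Let $2n\,\nu(n,\epsilon)$ be the expected number of points of $(X,X')$ that are noise for $X$, summed over the bins. The case $k=1$ includes Definition 2.1, and then $2n\nu$ is at most the expected number of one-point clusters.

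**Theorem 6.1.** *For all $k,n\ge1$,*

$$\int_0^\infty\big(I_k(n,\epsilon)-10\,\nu(n,\epsilon)\big)_+\,d\log\epsilon\le19\,p\log(2n).$$

*Proof.* Write $X=Y(\omega)$ and $X'=Y(\bar\omega)$ as in §3, and condition on the $2n$ points. Let $Z$ be the set of those in a bin $U$, and fix $z\in Z$. We define two subsets of $Z$ depending on $\omega$.

- $\Pi_\epsilon$ is $\{z\}$ if $z$ is noise, and otherwise is the set of non-noise points with the same label as $z$.
- $Q_\epsilon$ is the set of points joined to $z$ by an $\epsilon$-chain whose interior points are core points at scale $\epsilon$.

Clearly $z\in\Pi_\epsilon\subseteq Q_\epsilon\subseteq Q_{4\epsilon}$. We claim that

$$Q_{4\epsilon}\subseteq\Pi_{10\epsilon}\quad\text{if }z\text{ is not noise at scale }\epsilon.\tag{6.1}$$

In a chain from $z$ to $y\in Q_{4\epsilon}$, replace $z$ by a core point within $\epsilon$ of it. This gives a $5\epsilon$-chain whose points before $y$ are core points of a single cluster at scale $10\epsilon$. At that scale, any point within $5\epsilon$ of a core point shares its label, by the triangle inequality. Applying this to $z$ and to $y$ proves (6.1).

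For $R\subseteq Z$, let $E_\epsilon=\{\omega:Q_\epsilon\cap R=\emptyset\}$. We next show that $E_{4\epsilon}\subseteq E_\epsilon\,\square\,E_\epsilon$. Given $\omega\in E_{4\epsilon}$, let $d$ be the distance to the set consisting of $z$ and the points of $Q_{4\epsilon}$ that are core at scale $4\epsilon$. No core point at scale $\epsilon$ has $0<d\le4\epsilon$, and $d>4\epsilon$ on $R$. Let $J_1=\{j:d(y_j^{1-\omega_j})\le2\epsilon\}$, and let $J_2$ be its complement.

Changing $\omega$ outside $J_1$ adds only points with $d>2\epsilon$, so it creates no core point at scale $\epsilon$ with $0<d\le\epsilon$. Changing $\omega$ outside $J_2$ likewise creates none with $3\epsilon<d\le4\epsilon$. An $\epsilon$-chain from $z$ to $R$ has an interior point in each range, which proves the inclusion. By Theorem 3.1, $\mathbb P(E_{4\epsilon})\le\mathbb P(E_\epsilon)^2$.

Now fix an ordering of $Z$, and let $\alpha\ge\tau\ge\tau^+$ be the least ranks in $\Pi_\epsilon$, $Q_\epsilon$ and $Q_{4\epsilon}$. Taking $R$ to be the first $r$ points gives

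$$\mathbb P(\tau\le r)\,\mathbb P(\tau>r)\le\mathbb P(\tau^+\le r<\tau).$$

Let $\ell$ be an integer median of $\tau$, and put $\theta=\mathbb P(\tau^+<\alpha)$. The cases $r=\ell-1$ and $r=\ell$ give

$$\mathbb P(\alpha<\ell)\le\mathbb P(\tau<\ell)\le2\theta,$$

$$\mathbb P(\alpha>\ell)\le2\,\mathbb P(\tau^+\le\ell<\tau)+\mathbb P(\tau\le\ell<\alpha)\le2\theta.$$

Hence $\mathbb P(\alpha(\omega)\ne\alpha(\bar\omega))\le8\theta$. Match a cluster of $X$ to a cluster of $X'$ when the first non-noise point of $Z$ carrying each label is the same. If $\nu_z$ is the probability that $z$ is noise for $X$, then $z$ is mismatched with probability at most $2\nu_z+8\theta$.

For fixed $\omega$ and a uniformly random ordering, $\tau^+<\alpha$ has probability $1-|\Pi_\epsilon|/|Q_{4\epsilon}|$. By (6.1), the average of $\theta$ is therefore at most $\nu_z+\mathbb E\ln(|\Pi_{10\epsilon}|/|\Pi_\epsilon|)$, and this logarithm is never negative. Summing over points and bins and removing the conditioning, we get

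$$I_k(n,\epsilon)\le10\,\nu(n,\epsilon)+8\big(\Psi(10\epsilon)-\Psi(\epsilon)\big),\qquad\Psi(\epsilon)=\frac1{2n}\,\mathbb E\sum_U\sum_{z\in Z}\ln|\Pi_\epsilon|.$$

Here $0\le\Psi(\epsilon)\le\Psi(10\epsilon)\le p\ln(2n)$. The integral telescopes to at most $8\log10\cdot p\ln(2n)\le19\,p\log(2n)$. ∎

## 7. On the sharpness of the bounds

In the following examples $P$ depends on $n$, and limits are taken as $n\to\infty$.

**Example 7.1 (The constants 1 and 2).** Take the single bin $\{0,1,2\}\subset\mathbb R$ and fix $0<q<1$. Give the point $1$ mass $1-q^{1/n}$, so that an $n$-sample misses it with probability $q$. Divide the rest equally between $0$ and $2$. Then $\eta\to0$.

Let $1\le\epsilon<2$. The heavy points are joined exactly when $1$ is sampled. If this happens in just one of two samples, about half of the points are mismatched. Hence

$$I(n,\epsilon)\to q(1-q),\quad H(n,\epsilon/2)\to1,\quad H(n,\epsilon)\to q,\quad H(n,2\epsilon)=0,\quad H(2n,\epsilon)\to q^2.$$

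So Theorem 5.1(c) is an equality in the limit. Letting $q\to0$ shows that the coefficient 1 of the entropy cannot be lowered in part (a), or in (5.5) with $a=1$. Letting $q\to1$ shows the same for part (b).

Nor can the ratio 2 be replaced by any $\lambda\in(1,2)$. Parts (a) and (b) would fail with any coefficient, since $H(n,\cdot)$ is constant on $[1,2)$. Part (c) would fail because $q-q^\lambda<q-q^2$.

**Example 7.2 (Large entropy).** Fix $b\ge4$, and let $L\ge1$ satisfy $2^L\le\sqrt n$. The single bin consists of the real numbers $\sum_{l=j+1}^L\pm b^l$ for $0\le j\le L$, and we call $j$ the level of such a point. Give each point of positive level mass $1-2^{-1/n}$, and spread the rest equally over the $2^L$ points of level 0.

The *block* of a point consists of it and all points obtained by appending lower terms to its sum. A block of level $j\ge1$ is made of its centre and two blocks of level $j-1$, its halves, each of radius at most $b^j/(b-1)$.

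Let $\kappa=2-2/(b-1)$ and $b^j\le\epsilon<\kappa b^j$. Each half has diameter at most $\epsilon$ and contains a point of level 0 within $\epsilon$ of the centre. The halves are more than $\epsilon$ apart, and the block is more than $\epsilon$ from all other points. By Chernoff's bound, with probability tending to 1, every point of level 0 occurs $(1+o(1))n2^{-L}$ times in each sample. The halves are then joined exactly when the centre is sampled, which has probability $\frac12$.

Thus $I\to\frac14$ uniformly on these $L$ ranges of scales, while $\eta,\nu\to0$ and $H(n,1)\le L+1$. The area is at least $(\frac14-o(1))L\log\kappa$, and $\log\kappa\to1$ as $b\to\infty$. So (5.5) remains sharp to within a factor of about 4 for large entropy. Taking $L=\lfloor\frac12\log n\rfloor$ and $k=1$ shows that the order $\log n$ in Theorem 6.1 is attained.

**Example 7.3 (Overlapping bins).** Let $U_i=2^{-i}\mathbb Z\cap[0,1]$ for $1\le i\le t$. Give $\frac12$ mass $1-2^{-1/n}$, give every other interior point of $U_t$ mass $n^{-1/2}$, and divide the rest equally between $0$ and $1$.

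For $2^{-i}\le\epsilon<2^{1-i}$, with probability tending to 1, the endpoints are joined in $U_i$ exactly when $\frac12$ is sampled. The area is therefore at least $t/4-o(1)$, although almost all the data lie at two points. So the sum over bins in $H$ cannot be replaced by a maximum, or by the entropy of the common refinement of the clusterings.

**Example 7.4 (The error term).** Let $P$ be uniform on $n$ points at mutual distance 1, with one bin. For $\epsilon<1$, the entropy does not depend on $\epsilon$. About $n/e^2$ points occur once in $X$ and never in $X'$. They have distinct labels under $X$, and all take the label of $X_1'$ under $X'$. Hence $I\ge1/(2e^2)-o(1)$ for all $\epsilon<1$, and some error term is necessary.

## 8. Conclusions

When its clusters are large, Mapper with $\epsilon$-neighbourhood clustering can be unstable only at scales where clusters are merging, and its total instability is limited by the entropy available to be lost. An output with a bounded number of clusters per bin is therefore stable at most scales in any sufficiently long range. This needs no assumption on the dimension, the density or the separation of clusters.

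The bounds are worst-case statements about $D_M$, which weighs features by their mass. They do not control loops carried by a few points, or the ridges of instability seen in [1] when the cover varies. We have not computed $K$, and we do not know whether $\sqrt{pv/n}$ is the best order for the error. The greatest area per bit at large entropy lies between $\frac14$ and $1$, and its exact value remains open.

## 9. Appendix

*Proof of Proposition 4.6.* Write $W=W_x(N,\epsilon)$. We first compare $P(W)$ with uniform order statistics. Put $S_0=\emptyset$ and

$$S_k=B(x,\epsilon)\cup\bigcup_{Y_j\in S_{k-1}}B(Y_j,\epsilon)\qquad(1\le k\le N).$$

These sets increase to $S_N=W$. Put $S_{N+1}=\mathcal X$ and $s_k=P(S_k)$.

At step $k$, reveal the sample points in $S_k\setminus S_{k-1}$. This set is determined by the earlier steps, given which the unrevealed points are independent with law $P(\cdot\mid S_{k-1}^c)$. So each is revealed independently with probability $(s_k-s_{k-1})/(1-s_{k-1})$, and then has law $P(\cdot\mid S_k\setminus S_{k-1})$.

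We get the same process by taking independent uniform variables $\xi_1,\dots,\xi_{N-1}$ on $(0,1)$, and drawing $Y_j$ from this last law at the step where $s_{k-1}<\xi_j\le s_k$. In this construction exactly $c-1$ of the $\xi_j$ are at most $P(W)$. With $\xi_{(0)}=0$ and $\xi_{(N)}=1$, the order statistics therefore satisfy

$$\xi_{(c-1)}\le P(W)\le\xi_{(c)}.\tag{9.1}$$

Let $Z_k=N\xi_{(k)}/k$ and $\psi(z)=\max(z-1,-\ln z)$, a nonnegative convex function. Put $G_j=\max_{j\le k\le N}\psi(Z_k)$, with $G_j=0$ for $j>N$. We claim that $\|G_j\|_4\le K/\sqrt j$.

We may write $\xi_{(k)}=\Gamma_k/\Gamma_N$, where the $\Gamma_k$ are partial sums of independent unit exponentials. The vector of ratios is independent of $\Gamma_N$, so $Z_k$ is the conditional expectation of $\Gamma_k/k$ given that vector. Jensen's inequality, followed by Doob's inequality for the reverse submartingale $\psi(\Gamma_k/k)$, gives

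$$\mathbb E\,G_j^4\le\mathbb E\max_{j\le k\le N}\psi(\Gamma_k/k)^4\le(4/3)^4\,\mathbb E\,\psi(\Gamma_j/j)^4.$$

For $z\ge\frac12$ we have $\psi(z)\le2|z-1|$, and $\mathbb E(\Gamma_j/j-1)^4=O(j^{-2})$. The event $\Gamma_j<j/2$ has probability exponentially small in $j$. So does its contribution, by Cauchy–Schwarz and the bound $\mathbb E\,\psi(\Gamma_j/j)^8\le\mathbb E\,\psi(\Gamma_1)^8<\infty$. This proves the claim.

Let $\sigma$ be any random index in $\{1,\dots,N\}$, and put $w=\mathbb E[1/\sigma]$. Then $\mathbb P(\sigma<2j)\le2jw$. Let $J$ be the least power of two with $J\ge1/w$. Splitting the values of $\sigma$ into dyadic ranges and using Hölder's inequality, we get

$$\mathbb E\,\psi(Z_\sigma)\le\mathbb E\,G_J+\sum_{j=2^l<J}\|G_j\|_4\,(2jw)^{3/4}\le K\sqrt w.\tag{9.2}$$

By (9.1), $\rho\le Z_c$, so (9.2) with $\sigma=c$ proves the first assertion. It also bounds $\mathbb E(\ln\rho)_+$.

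For the negative part, take $\sigma=\max(c-1,1)\ge c/2$. If $c=1$, the hypothesis $P(B(x,\epsilon))\ge1/N$ gives $\rho\ge1$. If $c\ge2$, then $\rho\ge Z_{c-1}(c-1)/c$ by (9.1). In both cases $(-\ln\rho)_+\le\psi(Z_\sigma)+2/c$, and (9.2) completes the proof. ∎
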